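\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\def\mR{{\mathbb R}}
\def\rT{\mathrm{T}}
\def\re{{\rm e}}
\def\rd{{\rm d}}
\def\diam{\mathrm{diam}}
\def\eps{\epsilon}

\title{\bf Sharp convergence rates to periodic regimes in feedback systems with a strongly convex backlash}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper is concerned with a periodically forced linear plant in feedback with a multidimensional backlash, the loop being stable when the backlash is absent. For a strongly convex backlash set, we bound the Lyapunov exponent in terms of the time which the periodic output of the backlash-free loop needs to cover a fixed distance. If this output is not constant on any interval, then every sufficiently large multiple of the input produces a globally exponentially stable periodic regime, and the exponent tends to the spectral abscissa of the backlash-free loop. The earlier bound of Vladimirov and Petersen stays above half of this limit and, for some plants, is positive for every input. For smooth outputs whose velocity has only zeros of finite order, we estimate the rate of approach to the limit, and show that it is attained for ball-shaped backlashes in dimensions two and higher. One interval of constancy can prevent convergence at all amplitudes for a suitable plant. Among convex bodies, only the strongly convex ones admit a stability criterion of this form for every plant, although a directional version of strong convexity suffices for the limit along a fixed waveform.
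\end{abstract}

\section{Introduction}
\label{sec:intro}

A stable linear feedback loop responds to a periodic input by settling into a periodic regime, at a rate determined by the spectrum of the loop. A backlash in the feedback path can change this behaviour. While the backlash is out of contact with its boundary, the loop is open, and an unstable plant is free to amplify the difference between two trajectories.

The standard multidimensional model of a backlash is the play operator \cite{KP}, that is, the Moreau sweeping process \cite{M} for a translated convex set. Convergence to periodic solutions of sweeping processes has been studied for prescribed motions of the set \cite{CGV,GM} and under strongly monotone perturbations \cite{KMNR}. For feedback systems, stability results are available when the hysteresis is a small perturbation with a contraction property \cite{BCPS,BP}, or when the plant has a passivity-like property \cite{OJ}.

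Strong convexity of the backlash set provides another mechanism: the backlash forgets its initial state exponentially in the length of the path travelled by its output \cite{V}. Vladimirov and Petersen \cite{VP} brought this mechanism into the closed-loop setting, and theirs is the closest work known to us. They bound the Lyapunov exponent by using the path length over a whole period, which leads to a condition on both the amplitude and the shape of the input. Let $\mu<0$ be the spectral abscissa of the backlash-free loop. As shown in Section~\ref{sec:sys}, their bound always exceeds $\mu/2$, and it is positive for every input if the open plant has an eigenvalue with real part at least $|\mu|$.

The present paper determines the large-amplitude limit of the exponent and the class of waveforms for which convergence is guaranteed. The relevant signal is the periodic output $\eta$ of the backlash-free loop. For a strongly convex backlash and any loop with $\mu<0$, we prove that the exponent tends to $\mu$ as the amplitude grows, provided $\eta$ is not constant on any interval. Conversely, if $\eta$ is constant on some interval, there is such a loop for which convergence fails at all amplitudes. The positive result follows from a two-sided nonasymptotic estimate in terms of the mean time needed by $\eta$ to cover a fixed distance.

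The tubular localization and the dissipation inequality for the backlash are taken from \cite{V,VP}. We combine them with a Lyapunov function whose time-varying weight measures how long a perturbation of the backlash state will survive. Such weights are related to the strictification of Lyapunov functions under persistent excitation \cite{MM}, and the stabilising effect of fast motion is familiar from the theory of dither \cite{ZS}. The lower bounds use the classical invariant cone argument.

The remaining sections are arranged as follows. Section~\ref{sec:sys} describes the systems and the earlier bound. Section~\ref{sec:esc} introduces the escape times and the weight. Section~\ref{sec:diss} proves the main estimates, and Section~\ref{sec:amp} applies them to large amplitudes, including some sets which are not strongly convex. Sections~\ref{sec:sharp} and~\ref{sec:nec} deal with the sharpness of the rates and the necessity of the assumptions. Section~\ref{sec:conc} concludes. Appendices~A and~B contain auxiliary lemmas on escape times and on curvatures of convex bodies.

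\section{Systems being considered and the earlier bound}
\label{sec:sys}

Let $\Theta\subset\mR^p$ be a convex compact which contains $0$ and is not a singleton. Its inward normal cone at $u\in\Theta$ is $N_\Theta(u):=\{\vartheta:\ \vartheta^\rT(v-u)\geq0\ \text{for all}\ v\in\Theta\}$. The system is
\begin{equation}
\label{sys}
 \dot x=Ax+Bw+Ez,\qquad y=Cx,\qquad q:=z-y\in\Theta,\qquad \dot z\in N_\Theta(q).
\end{equation}
Here, $x$ and $z$ are locally absolutely continuous functions with values in $\mR^n$ and $\mR^p$, and the input $w$ is $T$-periodic and locally integrable. Differential relations are understood almost everywhere. For $\vartheta\in N_\Theta(q(t))$, the function $\vartheta^\rT q$ has a minimum at $t$, so that $\vartheta^\rT\dot q(t)=0$. Hence, $\dot z$ is the projection of $\dot y$ onto $N_\Theta(q)$, as in \cite{VP}, and $|\dot z|\leq|\dot y|$. Each initial condition $(x(0),q(0))\in\mR^n\times\Theta$ determines a unique trajectory \cite[Section II]{VP}.

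Throughout the paper, the matrix
$$
 F:=A+EC
$$
of the backlash-free loop is Hurwitz. We denote by $\mu<0$ the largest real part of its eigenvalues, and by $\nu$ the largest order of its Jordan blocks with real part $\mu$. Let $\xi$ be the $T$-periodic solution of $\dot\xi=F\xi+Bw$. The function $\eta:=C\xi$ will be called the \emph{linear response}. A \emph{pause} is an interval of positive length on which $\eta$ is constant.

We recall the localization from \cite[Sections IV, V]{VP}. Let $\Xi$ be the closure of the set of integrals $\int_0^\infty\re^{sF}Ev(s)\rd s$ over measurable $\Theta$-valued functions $v$, and put $d:=\diam(C\Xi+\Theta)$. Neither $\Xi$ nor $d$ depends on $w$. Since $\dot x=Fx+Bw+Eq$, we have
\begin{equation}
\label{tube}
 x(t)-\xi(t)-\re^{tF}(x(0)-\xi(0))\in\Xi.
\end{equation}
The period map takes $(\xi(0)+\Xi)\times\Theta$ continuously into itself, so a $T$-periodic regime exists by the Brouwer theorem. In terms of the oscillation $\Omega_I(f):=\diam f(I)$ over an interval $I$, the inclusion (\ref{tube}) gives
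\begin{equation}
\label{path}
 \int_I|\dot z|\rd t\geq\Omega_I(\eta+\zeta)-d,\qquad \zeta(t):=C\re^{tF}(x(0)-\xi(0)).
\end{equation}

The set $\Theta$ is \emph{strongly convex} with a constant $R>0$ if
\begin{equation}
\label{SC}
 \vartheta^\rT(v-u)\geq\frac{1}{2R}|\vartheta||v-u|^2,\qquad u,v\in\Theta,\quad\vartheta\in N_\Theta(u).
\end{equation}
This means that $\Theta$ lies in each of its supporting balls of radius $R$. Such a set has nonempty interior.

For two trajectories with a common input, let $X:=x_1-x_2$, $Z:=z_1-z_2$, $Q:=q_1-q_2$ and $\Delta:=|X|+|Q|$. Then
\begin{equation}
\label{diss}
 \dot X=FX+EQ,\qquad Z=CX+Q,\qquad Q^\rT\dot Z\leq-\gamma|Q|^2.
\end{equation}
The inequality holds with $\gamma=0$ for any convex $\Theta$. Under (\ref{SC}), it holds with
\begin{equation}
\label{gamma}
 \gamma:=\frac1{2R}(|\dot z_1|+|\dot z_2|).
\end{equation}
With $\alpha$ the smallest eigenvalue of $\frac12(CE+E^\rT C^\rT)$, it follows from (\ref{diss}) that
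\begin{equation}
\label{Qdot}
 \frac{\rd}{\rd t}|Q|\leq|CFX|-(\alpha+\gamma)|Q|.
\end{equation}
The \emph{Lyapunov exponent} of the system is
$$
 \Lambda:=\sup\limsup_{t\to+\infty}\frac1t\ln\Delta(t),
$$
where the supremum is over all pairs of trajectories. If $\Lambda<0$, then the $T$-periodic regime is unique and attracts every trajectory exponentially fast.

For a bounded input and a strongly convex set, the bound of \cite[Section VI]{VP} has the form
$$
 \Lambda\leq\theta:=(1-\varkappa)\psi(0)+\varkappa\psi(\gamma_\infty),\qquad
 0\leq\varkappa\leq\frac{\Omega_{[0,T]}(\eta)}{T\|\dot\eta\|_\infty},
$$
with a certain $\gamma_\infty\geq 0$ and a function $\psi>\mu$. The number $\psi(0)$ bounds the growth rate of a Euclidean norm of $(X,Q)$ along all solutions of (\ref{diss}) with $\gamma=0$. These include the solutions of $\dot X=AX+EZ$, $\dot Z=0$. Hence, $\psi(0)\geq\max(\mu_A,0)$, where $\mu_A$ is the spectral abscissa of $A$. Also, $\varkappa\leq\frac12$, because a closed curve is at least twice as long as its diameter. Therefore,
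\begin{equation}
\label{barrier}
 \theta>\tfrac12\big(\mu+\max(\mu_A,0)\big)
\end{equation}
for every input with a nonconstant linear response.

\section{Escape times and a weight function}
\label{sec:esc}

For a level $\ell>0$, define the \emph{escape time} of the linear response, its supremum and its mean by
$$
 \tau_\ell(t):=\inf\{s>0:\ \Omega_{[t,t+s]}(\eta)\geq\ell\},\qquad
 \hat\tau_\ell:=\sup_t\tau_\ell(t),\qquad
 \bar\tau_\ell:=\frac1T\int_0^T\tau_\ell(t)\rd t.
$$
The function $\tau_\ell$ is $T$-periodic. It is bounded by $T$ if $\Omega_{[0,T]}(\eta)\geq\ell$, and is infinite otherwise. For a strongly convex set, we omit the subscript when the level is
$$
 \ell:=d+2R.
$$

We will use partitions of $\mR_+$ into consecutive intervals $I_k=[t_k,t_{k+1}]$ of lengths $h_k$, with $t_0=0$. An interval is called \emph{exceptional} for a pair of trajectories if $\int_{I_k}\gamma\,\rd t<1$.

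\begin{lem}
\label{lem:part}
Suppose $\Theta$ is strongly convex, $\gamma$ is given by (\ref{gamma}), and $\hat\tau<\infty$. Then the partition $t_{k+1}:=t_k+\tau(t_k)$ has the following properties.
\begin{itemize}
\item[(i)] $0<\inf h_k\leq\sup h_k\leq\hat\tau$, $\ \hat\tau^2\leq2T\bar\tau$, and $\sum_{I_k\subset[s,t]}h_k^2\leq2\bar\tau(t-s+T)$ for all $t\geq s\geq0$.
\item[(ii)] Each pair of trajectories has a finite number $N$ of exceptional intervals, and $N=0$ if $x_1(0)$ and $x_2(0)$ are close enough to $\xi(0)$.
\item[(iii)] $N$ is bounded uniformly over all pairs of trajectories.
\end{itemize}
\end{lem}

\begin{proof}
We have $\Omega_{I_k}(\eta)=\ell$, so that $h_*:=\inf h_k>0$ by the uniform continuity of $\eta$. The function $t+\tau(t)$ is nondecreasing. Hence, $\tau(t+s)\geq\tau(t)-s$ for $s\geq0$, and
$$
 \tau(t)^2\leq2\int_t^{t+\tau(t)}\tau(s)\rd s.
$$
Since $\tau\leq T$ and $\int_s^t\tau\leq\bar\tau(t-s+T)$, this proves (i).

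Now consider one trajectory and its transient $\zeta$ from (\ref{path}). If $\Omega_{I_k}(\zeta)\notin(R,2\ell)$, then
$$
 \Omega_{I_k}(\eta+\zeta)\geq|\ell-\Omega_{I_k}(\zeta)|\geq d+R,
$$
and so $\int_{I_k}|\dot z|\rd t\geq R$. The interval $I_k$ is not exceptional if this holds for both trajectories. In particular, there are no exceptional intervals when both transients are uniformly small.

It remains to count the indices $k$ with $\Omega_{I_k}(\zeta)\in(R,2\ell)$. For $h>0$, let $\|v\|_h$ be the oscillation of $C\re^{tF}v$ over $0\leq t\leq h$. This is a seminorm on $\mR^n$. Since $C\re^{tF}v$ is analytic and decays to zero, the kernel of the seminorm is the unobservable subspace of $(C,F)$, which is $F$-invariant and independent of $h$. Consequently,
$$
 \|\re^{tF}v\|_{\hat\tau}\leq K\re^{\mu t/2}\|v\|_{h_*},\qquad t\geq0,\quad v\in\mR^n,
$$
for some constant $K$. If $j<k$ are two of the indices being counted, then
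$$
 R<\Omega_{I_k}(\zeta)\leq K\re^{\mu(t_k-t_j)/2}\Omega_{I_j}(\zeta)\leq2\ell K\re^{\mu(k-j)h_*/2}.
$$
This bounds $k-j$ independently of the trajectory, which proves (ii) and (iii).
\end{proof}

For a given pair of trajectories, put $g:=\gamma/\int_{I_k}\gamma\,\rd t$ on each nonexceptional interval and $g:=1/h_k$ on each exceptional one. Let $\delta$ be equal to $g$ on the exceptional intervals and to zero elsewhere. Then
\begin{equation}
\label{g}
 \int_{I_k}g\,\rd t=1,\qquad \gamma\geq g-\delta,\qquad\int_0^\infty\delta\,\rd t=N.
\end{equation}
For a real parameter $\kappa$, we define the weight
\begin{equation}
\label{phi}
 \phi(t):=\int_t^\infty\exp\Big(\int_t^s(\kappa-g(r))\rd r\Big)\rd s,
 \qquad\text{so that}\quad\dot\phi=(g-\kappa)\phi-1.
\end{equation}

\begin{lem}
\label{lem:weight}
Suppose the partition has property (i), and $4\kappa\hat\tau\leq1$. Then $\phi$ lies between two positive constants which do not depend on the pair of trajectories, and
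\begin{equation}
\label{phiint}
 \int_s^t\phi(r)\rd r\leq9\bar\tau(t-s+4T),\qquad t\geq s\geq0.
\end{equation}
\end{lem}

\begin{proof}
For $t\in I_k$ and $s\in I_{k+j}$ with $s\geq t$, the exponential in (\ref{phi}) does not exceed
$$
 \beta_j:=\exp\Big(\frac{j+1}4-\max(j-1,0)\Big).
$$
These numbers satisfy
$$
 \sum_{j\geq0}\beta_j=\re^{1/4}+\frac{\re^{1/2}}{1-\re^{-3/4}}<\frac92,\qquad
 \sum_{j\geq0}j\beta_j=\frac{\re^{1/2}}{(1-\re^{-3/4})^2}<6.
$$
Thus, $\phi\leq\sum_j\beta_jh_{k+j}\leq\frac92\hat\tau$ on $I_k$. The contribution of $I_{k+1}$ alone gives $\phi\geq\re^{-2-2|\kappa|\hat\tau}\inf_i h_i$.

Let $s\in I_{k_0}$ and $t\in I_{k_1}$ with $k_0\leq k_1$, and put $S:=\sum_{k=k_0}^{k_1}h_k^2$. By (i), $S\leq2\bar\tau(t-s+T)+2\hat\tau^2$. Moreover,
$$
 \sum_{k=k_0}^{k_1}h_kh_{k+j}\leq\frac12\sum_{k=k_0}^{k_1}(h_k^2+h_{k+j}^2)\leq S+\frac j2\hat\tau^2.
$$
Therefore, $\int_s^t\phi\leq\frac92S+3\hat\tau^2\leq9\bar\tau(t-s+T)+12\hat\tau^2$. Since $\hat\tau^2\leq2T\bar\tau$, this implies (\ref{phiint}).
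\end{proof}

\section{Dissipation relations and the Lyapunov exponent}
\label{sec:diss}

Let a positive definite matrix $\Pi$ and positive numbers $\lambda$, $b$, $c$ satisfy
\begin{equation}
\label{Pi}
 \Pi F+F^\rT\Pi\preccurlyeq-2\lambda\Pi,\qquad b\geq\|\Pi^{1/2}E\|,\qquad c\geq\|CF\Pi^{-1/2}\|.
\end{equation}
Such a choice is possible for every $\lambda\in(0,|\mu|)$.

\begin{thm}
\label{th:up}
Suppose $\Theta$ is strongly convex, (\ref{Pi}) holds, $\hat\tau<\infty$ and $4(\lambda-\alpha)\hat\tau\leq1$. Then there is a constant $K$, independent of the initial conditions, such that any two trajectories satisfy
\begin{equation}
\label{est}
 \Delta(t)\leq K\re^{\Lambda_*(t-s)}\Delta(s),\qquad t\geq s\geq0,
\end{equation}
with $\Lambda_*:=-\lambda+9bc\bar\tau$. In particular, if $9bc\bar\tau<\lambda$, then the $T$-periodic regime is unique and globally exponentially stable.
\end{thm}

\begin{proof}
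Put $u:=|\Pi^{1/2}X|$ and $v:=|Q|$. By (\ref{diss}), (\ref{Qdot}), (\ref{g}) and (\ref{Pi}),
$$
 \dot u\leq-\lambda u+bv,\qquad\dot v\leq cu-(\alpha+g-\delta)v.
$$
Take the weight (\ref{phi}) with $\kappa:=\lambda-\alpha$. Then $g$ cancels in the derivative of $\phi v$:
\begin{equation}
\label{phiv}
 \frac{\rd}{\rd t}(\phi v)\leq c\phi u-(\lambda-\delta)\phi v-v.
\end{equation}
In the derivative of $V:=u+b\phi v$, the last term of (\ref{phiv}) absorbs the coupling term $bv$, so that
$$
 \dot V\leq-\lambda V+bc\phi u+\delta b\phi v\leq(-\lambda+bc\phi+\delta)V.
$$
Integration, together with (\ref{g}) and (\ref{phiint}), yields
$$
 V(t)\leq\re^{N+36bc\bar\tau T}\re^{\Lambda_*(t-s)}V(s).
$$
By Lemma~\ref{lem:weight}, $V$ and $\Delta$ are equivalent up to constant factors which do not depend on the pair of trajectories. Lemma~\ref{lem:part}(iii) completes the proof.
\end{proof}

As an example, consider the plant
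\begin{equation}
\label{ex}
 A=B=C=I_p,\qquad E=-2I_p,\qquad F=-I_p.
\end{equation}
Here, (\ref{barrier}) shows that $\theta>0$ for every input. On the other hand, we can take $\Pi=I_p$, $\lambda=c=1$ and $b=2$, while $\alpha=-2$. Theorem~\ref{th:up} then gives $\Lambda\leq-1+18\bar\tau<0$ whenever $\hat\tau<1/18$. If $\Theta$ is the disc of radius $R$ centred at $0$, then $\ell=8R$. A linear response which runs along a circle of radius $a\geq4R$ with angular velocity $\omega$ has $\hat\tau=\bar\tau=\frac2\omega\arcsin\frac{4R}a$. The constants in Theorem~\ref{th:up} are not optimised, and we do not claim that $\Lambda_*<\theta$ for all parameter values.

The next theorem, our main estimate, locates the exponent from both sides.

\begin{thm}
\label{th:two}
There are positive constants $\tau_0$ and $K_0$, depending only on $A$, $C$, $E$ and $T$, with the following property. If $\Theta$ is strongly convex and $\bar\tau\leq\tau_0$, then
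\begin{equation}
\label{two}
 |\Lambda-\mu|\leq K_0\bar\tau^{1/\nu},
\end{equation}
and (\ref{est}) holds with $\Lambda_*=\mu+K_0\bar\tau^{1/\nu}<0$.
\end{thm}

\begin{proof}
Put $\eps:=\bar\tau^{1/\nu}$. Both $\eps$ and $\hat\tau\leq\sqrt{2T\bar\tau}$ are as small as required below if $\tau_0$ is small enough.

Split $\mR^n$ into $F$-invariant subspaces $\mathcal E_+$ and $\mathcal E_-$, where $\mathcal E_+$ corresponds to the eigenvalues with real part $\mu$. Fix $\lambda_->|\mu|$ and a Euclidean norm on $\mathcal E_-$ in which $\re^{tF}$ contracts at rate $\lambda_-$. Let $u_-$ be this norm of the $\mathcal E_-$-component of $X$, with $u_-=0$ if $\mathcal E_-=\{0\}$. On $\mathcal E_+$, take complex Jordan coordinates and multiply the $j$th coordinate of each block by $\eps^{\nu-j}$. This replaces the superdiagonal entries of the blocks by $\eps$. Let $u_+$ be the Euclidean norm of the resulting coordinates of $X$. The multipliers lie in $[\eps^{\nu-1},1]$. Hence, with $v:=|Q|$,
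\begin{equation}
\label{upm}
 |\dot u_+-\mu u_+|\leq\eps u_++bv,\qquad\dot u_-\leq-\lambda_-u_-+bv,\qquad|CFX|\leq c(u_++u_-),
\end{equation}
where $c=c_0\eps^{1-\nu}$ and the positive constants $b$, $c_0$ depend only on $A$, $C$, $E$. Note that $bc\bar\tau=bc_0\eps$.

The quadratic form $X^\rT\Pi X:=u_+^2+u_-^2$ satisfies (\ref{Pi}) with $\lambda=|\mu|-\eps$ and with $\sqrt2b$, $\sqrt2c$ in place of $b$, $c$. Theorem~\ref{th:up} gives (\ref{est}) with $\Lambda_*=\mu+K_0\eps$, where $K_0:=1+18bc_0$.

For the lower bound, use property (ii) to choose a pair of trajectories with no exceptional intervals, $Q(0)=0$ and $0\ne X(0)\in\mathcal E_+$. Put $\lambda_+:=|\mu|+\eps$ and $\sigma:=\frac12(\lambda_--|\mu|)$, so that $\lambda_--\lambda_+\geq\sigma$ for small $\eps$. Take the weight with $\kappa:=\lambda_--\alpha$. As in (\ref{phiv}),
$$
 \frac{\rd}{\rd t}(\phi v)\leq c\phi(u_++u_-)-\lambda_-\phi v-v.
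$$
Define $V_+:=u_+-b\phi v$, $V_-:=u_-+b\phi v$ and $f:=bc\phi$. Since $V_++V_-=u_++u_-$, it follows from (\ref{upm}) that
$$
 \dot V_+\geq-\lambda_+V_+-f(V_++V_-),\qquad\dot V_-\leq-\lambda_-V_-+f(V_++V_-).
$$
Initially, $V_-=0<V_+$. On the maximal interval $[0,t_*)$ where $V_-<V_+$, the ratio $\varrho:=V_-/V_+\in[0,1)$ and the function $V_+$ satisfy
\begin{equation}
\label{cone}
 \dot\varrho\leq-\sigma\varrho+f(1+\varrho)^2\leq-\sigma\varrho+4f,\qquad\dot V_+\geq-(\lambda_++2f)V_+.
\end{equation}
By (\ref{phiint}), the integral of $f$ over any interval of length $T$ is at most $45Tbc_0\eps$. Therefore,
$$
 \varrho(t)\leq4\int_0^t\re^{-\sigma(t-s)}f(s)\rd s\leq\frac{180Tbc_0\eps}{1-\re^{-\sigma T}}\leq\frac12
$$
for small $\eps$. The second inequality in (\ref{cone}) prevents $V_+$ from vanishing in finite time, and hence $t_*=\infty$. The same inequality, (\ref{phiint}) and $V_+\leq u_+$ now give
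$$
 \Lambda\geq-\lambda_+-18bc\bar\tau=\mu-K_0\eps.\qedhere
$$
\end{proof}

Note that the proof of (\ref{two}) uses only the relations (\ref{diss}), with some locally integrable $\gamma\geq0$, and a partition with properties (i) and (ii) for some numbers $\hat\tau$, $\bar\tau$. Property (iii) serves only to make $K$ independent of the initial conditions.

\section{Periodic inputs of large amplitudes}
\label{sec:amp}

We now replace the input $w$ by $aw$, where $a>0$, and denote the exponent by $\Lambda(a)$. The linear response becomes $a\eta$, whereas $d$ and $R$ do not change. By rescaling the signals, this is equivalent to keeping $w$ and shrinking the backlash set to $\Theta/a$.

We say that $\eta$ has \emph{type} $k$ if it is infinitely differentiable and all zeros of $\dot\eta$ have finite order, the largest order being $k$. Type $0$ means that $\dot\eta$ does not vanish. Every nonconstant analytic response has some type. Put
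$$
 \rho_0(a):=a^{-1},\qquad\rho_1(a):=a^{-1}\ln a,\qquad\rho_k(a):=a^{-2/(k+1)}\quad(k\geq2).
$$

\begin{thm}
\label{th:amp}
Suppose $\Theta$ is strongly convex and $\eta$ has no pauses. Then, for all sufficiently large $a$, the system with the input $aw$ has a unique $T$-periodic regime, this regime is globally exponentially stable, and
$$
 \lim_{a\to+\infty}\Lambda(a)=\mu.
$$
If $\eta$ has type $k$, then $|\Lambda(a)-\mu|=O(\rho_k(a)^{1/\nu})$.
\end{thm}

\begin{proof}
For every $h>0$, the continuous periodic function $t\mapsto\Omega_{[t,t+h]}(\eta)$ has a positive minimum. Hence, the escape times of $a\eta$ satisfy $\bar\tau\leq\hat\tau\leq h$ for all large $a$, and Theorem~\ref{th:two} applies. The last assertion follows from (\ref{two}) and Lemma~\ref{lem:type} of Appendix~A.
\end{proof}

The same argument gives $\hat\tau\leq h$ for large $a$ if all pauses are shorter than $h$. Thus, for a given plant, sufficiently short pauses do not obstruct convergence, whatever fraction of the period they occupy.

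For a fixed waveform, strong convexity is needed only in the directions of motion. Call a nonzero vector $\vartheta_0$ a \emph{direction of strong convexity} of $\Theta$ if, for some $R$, the inequality (\ref{SC}) holds for all those normals $\vartheta$ which make a sufficiently small angle with $\vartheta_0$.

\begin{thm}
\label{th:dir}
Let $\Theta$ be convex, but not necessarily strongly convex. Suppose every time interval contains a set of positive measure on which $\dot\eta(t)$ is a direction of strong convexity. Then $\Lambda(a)\to\mu$ as $a\to+\infty$. In particular, for all large $a$, the $T$-periodic regime is unique and attracts all trajectories exponentially fast.
\end{thm}

\begin{proof}
Fix $h\leq\tau_0$ such that $T/h$ is an integer. The partition $I_k=[kh,(k+1)h]$ has property (i) with $\hat\tau=\bar\tau=h$.

In the interior of $I_k\subset[0,T]$, choose a Lebesgue point of $\dot\eta$ where $\dot\eta$ is a direction of strong convexity, and let $\vartheta_0$ be the unit vector in this direction. Choose $R$ and $\eps\in(0,1)$ such that (\ref{SC}) holds for the normals in the cone $\mathcal K:=\{\vartheta:\ \vartheta_0^\rT\vartheta>(1-\eps)|\vartheta|\}$. For a short interval $J\subset I_k$ about the chosen point,
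$$
 \beta:=\int_J\big(\vartheta_0^\rT\dot\eta-(1-\eps)|\dot\eta|\big)\rd t>0.
$$
Repeat these finitely many choices $T$-periodically. On $I_k$, put $\gamma:=|\dot z_1|/(2R)$ when $t\in J$ and $\dot z_1\in\mathcal K$, and put $\gamma:=0$ otherwise. Then (\ref{diss}) holds.

By (\ref{tube}), $|x_1-a\xi|$ is eventually bounded by a constant which depends neither on $a$ nor on the trajectory. The bound holds for all $t\geq 0$ if $x_1(0)$ is close to $a\xi(0)$. The same is then true of $\dot y_1-a\dot\eta=C(F(x_1-a\xi)+Eq_1)$. Since $|\dot z_1|\leq|\dot y_1|$ and $z_1-y_1\in\Theta$, we obtain
$$
 2R\int_{I_k}\gamma\,\rd t\geq\int_J\big(\vartheta_0^\rT\dot z_1-(1-\eps)|\dot z_1|\big)\rd t\geq a\beta-K
$$
for all large $k$, and for all $k$ if $x_1(0)$ is close to $a\xi(0)$. Here, $K$ is independent of $a$ and of the trajectory. Thus, property (ii) holds for all large $a$. By the note after Theorem~\ref{th:two}, $|\Lambda(a)-\mu|\leq K_0h^{1/\nu}$ for such $a$, and $h$ can be arbitrarily small.
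\end{proof}

For a Cartesian product of strongly convex sets, any vector with nonzero components in all the factors is a direction of strong convexity, as is seen by summing (\ref{SC}) over the factors. This covers loops with several backlashes, whose study was proposed in \cite[Section VII]{VP}. For a polytope, any vector $\vartheta_0$ which is not orthogonal to an edge is such a direction. Indeed, all nearby $\vartheta$ are normal at one and the same vertex $u$ only, and $\vartheta^\rT(v-u)$ is bounded below on $\Theta$ by a positive multiple of $|\vartheta||v-u|$. In both cases, Theorem~\ref{th:dir} applies to every analytic response which is not contained in an affine hyperplane.

\section{Sharpness of the rates}
\label{sec:sharp}

The following theorem shows that both the mean escape time and the power $1/\nu$ in (\ref{two}) reflect the actual dynamics.

\begin{thm}
\label{th:sharp}
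Let $p\geq2$, $\nu\geq1$, and let $\Theta$ be the ball of radius $R$ centred at $0$. There is a plant with $\mu=-1$ and the given $\nu$ such that every absolutely continuous $T$-periodic function $\eta$ with values in $\mR^{p-1}\times\{0\}$ is the linear response to some input. If $\Omega_{[0,T]}(\eta)\geq R/4$, then, for this input,
\begin{equation}
\label{sharp}
 \Lambda\geq\min\Big(0,\ -1+\frac1{2T}\ln(1+2T\eps)\Big),\qquad\eps:=\Big(\frac{\bar\tau_{R/4}}{2\re}\Big)^{1/\nu}.
\end{equation}
In particular, if such an $\eta$ has type $k$, then $\Lambda(a)-\mu$ lies between two positive multiples of $\rho_k(a)^{1/\nu}$ for all large $a$.
\end{thm}

\begin{proof}
Let the state consist of $x'\in\mR^{p-1}$ and $f\in\mR^\nu$. Denote the last entry of $q=z-y$ by $f_{\nu+1}$, and consider the plant
$$
 \dot x'=-2x'+w,\qquad\dot f_j=-f_j+f_{j+1}\quad(1\leq j\leq\nu),\qquad y=(x',\ f_1+\ldots+f_\nu).
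$$
The matrix $F$ consists of $-2I_{p-1}$ and a Jordan block of order $\nu$ with eigenvalue $-1$. The response $\eta=(\eta',0)$ is produced by $w=\dot\eta'+2\eta'$. For the ball, $\dot z=-gq$, where now $g:=|\dot z|/R$. The last entry of $\dot y$ is $f_{\nu+1}-f_1$. Hence, along any trajectory, the functions $\hat f_j:=\re^tf_j$ satisfy the linear equations
\begin{equation}
\label{pos}
 \dot{\hat f}_j=\hat f_{j+1}\quad(1\leq j\leq\nu),\qquad\dot{\hat f}_{\nu+1}=\hat f_1-g\hat f_{\nu+1}.
\end{equation}
Take two trajectories with $x'(0)=\eta'(0)$ and $q(0)=0$, so that $x'=\eta'$ for both. Let $f(0)=0$ for one of them, which gives $f\equiv0$ by (\ref{pos}), and let $f(0)=(1,\ldots,1)$ for the other. From now on we consider the latter, for which $|f|=|X|$. By (\ref{pos}), all the $\hat f_j$ are nonnegative, and $\hat f_1,\ldots,\hat f_\nu$ are nondecreasing.

If $f$ does not tend to zero, then $\Lambda\geq0$. Otherwise, for all large $s$, the oscillation of $y$ over $J_s:=[s,s+\tau_{R/4}(s)]$ is at most $R/2$. For $t\in J_s$, we then have
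$$
 \frac12\frac{\rd}{\rd t}|z(t)-y(s)|^2=\dot z^\rT\big(q(t)+y(t)-y(s)\big)\leq-\frac R2|\dot z|.
$$
Since $|z(s)-y(s)|\leq R$, it follows that $\int_{J_s}g\,\rd t\leq1$. Variation of constants in the last equation of (\ref{pos}) gives, for large $t$,
$$
 \hat f_\nu(t+2T)-\hat f_\nu(t)\geq\int_t^{t+T}\hat f_1(s)\int_{J_s}\re^{-\int_s^rg}\,\rd r\,\rd s\geq\frac{T\bar\tau_{R/4}}{\re}\hat f_1(t)=2T\eps^\nu\hat f_1(t).
$$
Also, $\hat f_j(t+2T)-\hat f_j(t)\geq2T\hat f_{j+1}(t)$ for $j<\nu$. Therefore, $S:=\sum_{j=1}^\nu\eps^{\nu-j}\hat f_j$ satisfies $S(t+2T)\geq(1+2T\eps)S(t)$, which proves (\ref{sharp}). The last assertion follows from (\ref{sharp}), Lemma~\ref{lem:type} and Theorem~\ref{th:amp}.
\end{proof}

Responses of every type $k\geq1$ are available in Theorem~\ref{th:sharp} for $p\geq2$, and those of type $0$ for $p\geq3$.

\section{Necessity of the assumptions}
\label{sec:nec}

We first show that a single pause can sustain an oscillation which is not $T$-periodic, however fast the response moves during the rest of the period.

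\begin{thm}
\label{th:pause}
Suppose $\Theta$ has nonempty interior, and let $0<h\leq T$. There is a plant with a Hurwitz matrix $F$, depending only on $\Theta$, $T$ and $h$, with the following properties. Every absolutely continuous $T$-periodic function is the linear response to some input. Whenever the linear response has a pause of length $h$, the system has a trajectory with
$$
 \inf_{k=0,1,2,\ldots}|x(kT+T)-x(kT)|>0.
$$
\end{thm}

\begin{proof}
Put $\omega:=\pi/T$. For $\eps\in(0,1]$, to be chosen later, consider the plant with the state $(x',x'')\in\mR^{2p}$ and the input $(w',w'')$ given by
$$
 \dot x'=x''+w',\qquad\dot x''=-\omega^2x'-\eps x''-q+w'',\qquad y=x'.
$$
Its matrix $F$ is Hurwitz. A prescribed $\eta$ is obtained by taking $\xi=(\eta,0)$ and $w=\dot\xi-F\xi$. For any input, $x-\xi=(u,\dot u)$, where
$$
 \ddot u+\eps\dot u+\omega^2u=-q,\qquad y=\eta+u.
$$
Write $\|u\|_t^2:=\omega^2|u(t)|^2+|\dot u(t)|^2$. Below, $K$ denotes various constants which depend only on $\Theta$, $T$ and $h$.

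Let the subscript $1$ refer to a trajectory and the subscript $2$ to its shift by $T$. Put $U:=u_1-u_2$, $S:=u_1+u_2$ and $W:=\|U\|_t^2-|Q|^2$. Since $Z=U+Q$,
\begin{equation}
\label{W}
 \dot W=-2\eps|\dot U|^2-2Q^\rT\dot Z,\qquad-Q^\rT\dot Z\geq0.
\end{equation}
We estimate the change of $W$ over $[0,T]$; the same estimate applies to every later period.

Put $\rho:=\|u\|_0$, and let $u_0$ solve $\ddot u_0+\omega^2u_0=0$ with the same initial data as $u$. On $[0,2T]$, we have $\|u\|_t\leq\rho+K$, and hence $\|u-u_0\|_t\leq K(1+\eps\rho)$. Since $u_0(t+T)=-u_0(t)$,
\begin{equation}
\label{S}
 \|S\|_t\leq K(1+\eps\rho),\qquad0\leq t\leq T.
\end{equation}
There is a pause $J\subset[0,T]$ of length $h/2$. By compactness, $\Omega_J(u_0)\geq c_*\rho$, where $c_*>0$ depends only on $T$, $h$. Consequently,
$$
 \int_J|\dot z_1|\rd t\geq\Omega_J(u)-\diam\,\Theta\geq c_*\rho-K(1+\eps\rho).
$$
Let $\Theta$ contain the ball with centre $q_0$ and radius $r>0$. Then $(q_0-q_i)^\rT\dot z_i\geq r|\dot z_i|$ by the definition of the normal cone. On $J$, we have $\dot u_i=\dot z_i-\dot q_i$, so that
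\begin{align*}
 -Q^\rT\dot Z&=2\sum_{i=1}^2(q_0-q_i)^\rT\dot u_i+(q_1+q_2-2q_0)^\rT\dot S-Q^\rT\dot Q\\
 &\geq2r|\dot z_1|-K|\dot S|+\frac{\rd}{\rd t}\Big(|q_1-q_0|^2+|q_2-q_0|^2-\frac12|Q|^2\Big).
\end{align*}
Integration of (\ref{W}), using this inequality on $J$, gives
\begin{equation}
\label{Wstep}
 W(T)\geq W(0)+4rc_*\rho-K(1+\eps\rho^2).
\end{equation}
For small $\eps$, the identity $U=2u_1-S$ and (\ref{S}) imply $\rho-K\leq\|U\|_0\leq3\rho+K$. Also, $0\leq\|U\|_0^2-W(0)\leq K$. Thus, whenever $W_k:=W(kT)$ is nonnegative, (\ref{Wstep}) yields
$$
 W_{k+1}\geq W_k+rc_*\sqrt{W_k}-K_*(1+\eps W_k),
$$
with a constant $K_*>0$ independent of $\eps$. Put $M:=2K_*/(rc_*)$, and decrease $\eps$ so that $\eps\leq\min(M^{-2},K_*^{-1})$. The right-hand side is then nondecreasing in $W_k$, and is at least $M^2$ when $W_k=M^2$. An initial condition with large $\rho$ has $W_0\geq M^2$. By induction, $\|U\|_{kT}^2\geq W_k\geq M^2$ for all $k$. It remains to note that $(U,\dot U)=x(\cdot)-x(\cdot+T)$.
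\end{proof}

Pauses do not change under scaling of the input. Theorems~\ref{th:amp} and~\ref{th:pause} therefore give the following equivalence for any strongly convex $\Theta$ and any absolutely continuous $T$-periodic $\eta$. \emph{The function $\eta$ has no pauses if and only if, for every plant with a Hurwitz matrix $F$ and every input $w$ with linear response $\eta$, all trajectories driven by $aw$ converge to a $T$-periodic regime for all large $a$.}

By Theorem~\ref{th:up}, a strongly convex set admits, for each plant, numbers $\ell,h>0$ such that $\hat\tau_\ell\leq h$ implies global exponential stability, regardless of the period. No other convex body has this property.

\begin{thm}
\label{th:flat}
Suppose $\Theta$ has nonempty interior and is not strongly convex, and consider the plant (\ref{ex}). For any $\ell,h>0$, there is a bounded input with a period $T\in[2,3]$ such that $\hat\tau_\ell\leq h$ and the system has a Lyapunov unstable $T$-periodic regime.
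\end{thm}

\begin{proof}
We may assume that $h\leq1$. Put $\sigma_0:=4(\ell+d)/h$. Take $q_*$, $\vartheta_*$, $H$ from Lemma~\ref{lem:flat} of Appendix~B, with a small $k_0$ to be specified below. Let $q_\circ$ be a point of $\Theta$ farthest from the origin, $r:=|q_\circ|$ and $\vartheta_\circ:=-q_\circ/r$. Since $\Theta$ lies in the ball of radius $r$ about $0$, the inequality (\ref{SC}) holds for $u=q_\circ$, $\vartheta=\vartheta_\circ$, $R=r$.

We construct the regime first. On $[0,2]$, let $q=q_*$ and $\dot z=\sigma_0\vartheta_*$. On $[2,T]$, where $T:=2+\delta$ and $0<\delta\leq h/2$, perform five uniform rectilinear motions, in each of which only one of $q$, $z$ changes:
\begin{enumerate}
\item $q$ moves to $q_\circ$;
\item $z$ is displaced by $L\vartheta_\circ$, where $L>0$;
\item $q$ moves to a point at which $-2\sigma_0\vartheta_*-L\vartheta_\circ$ is an inward normal;
\item $z$ returns to $z(0)$;
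\item $q$ returns to $q_*$.
\end{enumerate}
The periodic extension, with $x:=z-q$, is a trajectory for the bounded input $w:=\dot x+x+2q$. Every interval of length $h$ contains a subinterval of length $h/4$ on which $\dot z=\sigma_0\vartheta_*$. For a periodic trajectory, (\ref{tube}) implies $z-\eta\in C\Xi+\Theta$. Thus, the oscillation of $\eta$ over the subinterval is at least $\sigma_0h/4-d=\ell$, and $\hat\tau_\ell\leq h$.

Let this regime be the second trajectory of a pair, and put $\eps:=\Delta(0)$. We have $\dot X=-X-2Q$ and $\frac{\rd}{\rd t}|Q|\leq|\dot X|-\gamma|Q|$, where $\gamma$ can be taken to be $|\dot z_2|/(2r)$ during the second motion and zero otherwise. Hence, with an absolute constant $K$, the functions $\Delta$, $|Z|$ and $|\dot X|$ do not exceed $K\eps$ on $[0,T]$, and
\begin{equation}
\label{reset}
 |X(T)-X(2)|+|Q(T)|\leq K(\delta+\re^{-L/(2r)})\eps.
\end{equation}

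On $[0,2]$, the speed $\sigma:=|\dot z_1|$ satisfies $\sigma\leq|\dot y_1|\leq\sigma_0+K\eps$ and
$$
 \int_0^2\sigma\,\rd t\geq\vartheta_*^\rT(z_1(2)-z_1(0))\geq2\sigma_0-2K\eps.
$$
Therefore, $\int_0^2|\sigma-\sigma_0|\rd t=O(\eps)$ as $\eps\to0$. In particular, the set where $\sigma=0$ has measure $O(\eps)$. Where $\sigma>0$, the point $q_1$ is on the boundary, and Lemma~\ref{lem:flat} gives $\vartheta_*^\rT Q=o(\eps)$ and $\dot z_1=\sigma(\vartheta_*-HQ+o(\eps))$ uniformly in time. Let a prime denote the projection onto the orthogonal complement of $\vartheta_*$. Up to errors whose $L^1$-norm on $[0,2]$ is $o(\eps)$, we obtain the linear equations
$$
 \vartheta_*^\rT\dot X=-\vartheta_*^\rT X,\qquad\dot X'=X'-2Z',\qquad\dot Z'=-\sigma_0H(Z'-X').
$$
Thus, $X(2)=M_1X(0)+M_2Q(0)+o(\eps)$, where the matrices $M_1$, $M_2$ do not depend on $L$, $\delta$.

An eigenvector of $H$ which is orthogonal to $\vartheta_*$ and has eigenvalue $k$ is also an eigenvector of $M_1$. The corresponding eigenvalue of $M_1$ is a continuous function of $\sigma_0k$, equal to $2-\re^2<-1$ at zero. We choose $k_0$ so small that $M_1$ has a real eigenvalue less than $-1$.

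By (\ref{reset}), the period map $P$ for the deviation $v=(X,Q)$ satisfies
$$
 |P(v)-Mv|\leq\eps_0|v|,\qquad M:=\begin{bmatrix}M_1&M_2\\0&0\end{bmatrix},
$$
for all sufficiently small admissible $v$. Here, $\eps_0$ can be made arbitrarily small by the choice of $L$ and $\delta$, with $M$ fixed. Split $v=v_++v_-$ according to the eigenvalues of $M$ with moduli greater than $1$ and at most $1$. In suitable norms, $|Mv_+|\geq r_+|v_+|$ and $|Mv_-|\leq r_-|v_-|$, where $r_+>r_->1$. For small $\eps_0$, the map $P$ preserves the cone $|v_-|\leq|v_+|$ near the origin and multiplies $|v_+|$ there by at least $r_-$. The cone contains arbitrarily small nonzero admissible vectors $(X,0)$, with $X$ an unstable eigenvector of $M_1$. Their iterates leave a fixed neighbourhood of the origin, which proves the instability.
\end{proof}

\section{Conclusion}
\label{sec:conc}

We have estimated the Lyapunov exponent of a loop with a strongly convex backlash from both sides in terms of the escape times of its linear response. For responses without pauses, large amplitudes restore the decay rate of the backlash-free loop, and the resulting error bounds have the best possible order for responses of finite type. Pauses and the lack of strong convexity have each been shown to destroy the corresponding guarantee for a suitable plant. Two questions remain open. One is the behaviour of a given plant when the pauses are long. The other is a necessary and sufficient counterpart of Theorem~\ref{th:dir} for general convex sets.

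\appendix
\section{Escape times for smooth responses}

We write $\asymp$ when the ratio of two quantities lies between positive constants.

\begin{lem}
\label{lem:type}
If $\eta$ has type $k$, then, for each fixed $\ell>0$, the mean escape time of $a\eta$ satisfies $\bar\tau_\ell\asymp\rho_k(a)$ as $a\to+\infty$.
\end{lem}

\begin{proof}
The function $\dot\eta$ has finitely many zeros per period, and $\hat\tau_\ell\to0$. Outside fixed neighbourhoods of the zeros, $\Omega_{[t,t+s]}(\eta)\asymp s$ for small $s$, so that $\tau_\ell\asymp1/a$ there.

Consider a zero of order $j$, placed at the origin, so that $\dot\eta(t)=t^jv+o(t^j)$ with $v\ne0$. For small $|t|$ and $s$,
$$
 \Omega_{[t,t+s]}(\eta)\asymp s(|t|+s)^j.
$$
The upper bound follows by integrating $|\dot\eta|$. For the lower bound, integrate $v^\rT\dot\eta$ over the end quarter of $[t,t+s]$ which is farther from the origin. On this quarter, $v^\rT\dot\eta$ has constant sign, and the distance to the origin is at least $(|t|+s)/6$. Consequently,
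$$
 \tau_\ell(t)\asymp\min\big(a^{-1/(j+1)},\ a^{-1}|t|^{-j}\big).
$$
The integral of this function over a fixed neighbourhood of the origin is of order $\rho_j(a)$. Summation over the zeros completes the proof.
\end{proof}

\section{Nearly flat points of convex bodies}

The following is a nonsmooth form of Blaschke's rolling theorem (cf.\ \cite{BS}). We include a proof.

\begin{lem}
\label{lem:flat}
Suppose $\Theta$ has nonempty interior and is not strongly convex. For every $k_0>0$, there are a point $q_*\in\partial\Theta$, a unit inward normal $\vartheta_*$ at this point, and a positive semi-definite matrix $H$ with $H\vartheta_*=0$, such that:
\begin{itemize}
\item[(a)] as $v\to q_*$ along $\partial\Theta$, we have $\vartheta_*^\rT(v-q_*)=o(|v-q_*|)$, and every unit inward normal at $v$ is equal to $\vartheta_*-H(v-q_*)+o(|v-q_*|)$;
\item[(b)] $H$ has an eigenvector orthogonal to $\vartheta_*$ with an eigenvalue less than $k_0$.
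\end{itemize}
\end{lem}

\begin{proof}
Segments are strongly convex in $\mR$, so $p\geq2$. By Alexandrov's theorem \cite[Section 2.6]{Sch}, the expansions (a) hold at almost every boundary point, and the eigenvalues of $H$ on the tangent hyperplane are the principal curvatures. Suppose these are all at least $k_0$ almost everywhere.

Cover $\partial\Theta$ by finitely many open sets, in each of which $\Theta$ is, after a rotation, the epigraph of a convex Lipschitz function $f$ on a ball in $\mR^{p-1}$. The pointwise Hessian of $f$ is at least $k_0I_{p-1}$ almost everywhere. The distributional Hessian is a positive semi-definite matrix measure whose absolutely continuous part has the pointwise Hessian as its density \cite[Sections 6.3, 6.4]{EG}. Hence, $f-\frac{k_0}2|\cdot|^2$ is convex.

Let $u=(u',f(u'))$ and $v=(v',f(v')+s)$, with $s\geq0$, be points of $\Theta$ in one of the open sets. A unit inward normal at $u$ has the form $\vartheta=(-g,1)/\sqrt{1+|g|^2}$, where $g$ is a subgradient of $f$ at $u'$. Therefore,
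$$
 \sqrt{1+|g|^2}\,\vartheta^\rT(v-u)\geq\frac{k_0}2|v'-u'|^2+s.
$$
Since $f$ is Lipschitz and $s$ is bounded, there are $c,r_0>0$ such that $\vartheta^\rT(v-u)\geq c|v-u|^2$ for all $u\in\partial\Theta$ and $v\in\Theta$ with $|v-u|\leq r_0$. If $|v-u|>r_0$, apply this to the point of the segment $[u,v]$ at distance $r_0$ from $u$. This gives
$$
 \vartheta^\rT(v-u)\geq cr_0|v-u|\geq\frac{cr_0}{\diam\,\Theta}|v-u|^2.
$$
Thus, (\ref{SC}) holds for some $R$, contrary to the assumption.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BCPS}
M.~Brokate, I.~Collings, A.~V.~Pokrovskii, and F.~Stagnitti, Asymptotically stable almost-periodic oscillations in systems with hysteresis nonlinearities, \emph{Z. Anal. Anwend.}, vol.~19, no.~2, 2000, pp.~469--487.

\bibitem{BP}
M.~Brokate and A.~V.~Pokrovskii, Asymptotically stable oscillations in systems with hysteresis nonlinearities, \emph{J. Differential Equations}, vol.~150, no.~1, 1998, pp.~98--123.

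\bibitem{BS}
J.~N.~Brooks and J.~B.~Strantzen, \emph{Blaschke's Rolling Theorem in $\mR^n$}, Mem. Amer. Math. Soc., vol.~80, 1989.

\bibitem{CGV}
G.~Colombo, P.~Gidoni, and E.~Vilches, Stabilization of periodic sweeping processes and asymptotic average velocity for soft locomotors with dry friction, arXiv:2103.03338, 2021.

\bibitem{EG}
L.~C.~Evans and R.~F.~Gariepy, \emph{Measure Theory and Fine Properties of Functions}, CRC Press, Boca Raton, 1992.

\bibitem{GM}
I.~Gudoshnikov and O.~Makarenkov, Stabilization of the response of cyclically loaded lattice spring models with plasticity, arXiv:1708.03084, 2017.

\bibitem{KMNR}
M.~Kamenskii, O.~Makarenkov, L.~Niwanthi, and P.~Raynaud de Fitte, Global stability of almost periodic solutions of monotone sweeping processes and their response to non-monotone perturbations, \emph{Nonlinear Anal. Hybrid Syst.}, vol.~30, 2018, pp.~213--224.

\bibitem{KP}
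M.~A.~Krasnosel'skii and A.~V.~Pokrovskii, \emph{Systems with Hysteresis}, Springer, Berlin, 1989.

\bibitem{MM}
M.~Malisoff and F.~Mazenc, Further remarks on strict input-to-state stable Lyapunov functions for time-varying systems, \emph{Automatica}, vol.~41, 2005; arXiv:math/0411150.

\bibitem{M}
J.~J.~Moreau, Evolution problem associated with a moving convex set in a Hilbert space, \emph{J. Differential Equations}, vol.~26, 1977, pp.~347--374.

\bibitem{OJ}
R.~Ouyang and B.~Jayawardhana, Stability analysis and controller design for a linear system with Duhem hysteresis nonlinearity, arXiv:1206.3065, 2012.

\bibitem{Sch}
R.~Schneider, \emph{Convex Bodies: The Brunn--Minkowski Theory}, 2nd ed., Cambridge University Press, 2014.

\bibitem{V}
I.~G.~Vladimirov, work of 1997 on the Moreau process with strongly convex sets, as described in \cite{VP} (reference 19 there).

\bibitem{VP}
I.~G.~Vladimirov and I.~R.~Petersen, Convergence to periodic regimes in nonlinear feedback systems with a strongly convex backlash, \emph{Proc. 18th European Control Conference}, 2020; arXiv:1912.09534.

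\bibitem{ZS}
G.~Zames and N.~A.~Shneydor, Dither in nonlinear systems, \emph{IEEE Trans. Automat. Control}, vol.~21, no.~5, 1976, pp.~660--667.

\end{thebibliography}

\end{document}
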